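# Exact Minimax Rates on Wide Diagonal Neighborhoods and Iterated-Logarithm Envelopes for High-Dimensional Wasserstein Distance Estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wasserstein distance; minimax estimation; optimal transport; diagonal neighborhoods; secret sharing; entropy of random walks.

## Abstract

We study estimation of $W_p(P,Q)$ from $N$ observations of each of two arbitrary laws on $[0,1]^d$, for fixed $p>1$ and $d>2p$, as $N\to\infty$. On the class $\{W_p(P,Q)\le r\}$, the minimax absolute risk was known to have order $r$ when $r$ is a suitable constant multiple of $(N\log N)^{-1/d}$.

First, we prove that the exact order is $r$ for all $r\le N^{-1/d}\exp\{-(\log\log N)^\beta\}$, for any fixed $\beta>0$.

Second, we prove that the unrestricted minimax absolute risk lies between
$$N^{-1/d}(\log\log\log N)^{-C}\qquad\text{and}\qquad N^{-1/d}e^{-c\log^*N}.$$
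Thus the plug-in rate $N^{-1/d}$ can be improved, but by no more than a power of the triple logarithm. The exact unrestricted order remains open.

## 1 Introduction

Let $\mathcal P_d$ be the set of Borel probability measures on $[0,1]^d$, and let
$$W_p(P,Q)=\Big(\inf_{\pi\in\Pi(P,Q)}\int|x-y|^p\,d\pi\Big)^{1/p}.$$
We observe independent samples of size $N$ from $P$ and from $Q$. Define
$$\mathfrak M_N(r)=\inf_{\widehat W}\ \sup_{P,Q\in\mathcal P_d:\ W_p(P,Q)\le r}\mathbb E\big|\widehat W-W_p(P,Q)\big|,$$
and write $\mathfrak M_N=\mathfrak M_N(\sqrt d)$ for the unrestricted risk.

For $d>2p$ the empirical plug-in estimator gives $\mathfrak M_N\lesssim N^{-1/d}$ [5]. Niles-Weed and Rigollet [13] proved $\mathfrak M_N\gtrsim\eta_N:=(N\log N)^{-1/d}$ by a reduction from total variation estimation, where a logarithmic gain does occur [8]. The same gap appears in the theory of smooth costs of Manole and Niles-Weed [12], and in the recent bounds of Kato and Wang [10] for separated pairs.

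The main theorem of [1] states that $\mathfrak M_N(A_0\eta_N)\asymp\eta_N$ for a constant $A_0(d,p)$. That paper asks whether the upper bound $\eta_N$ extends to all pairs. For $p>1$ we show that it does not. The local risk keeps growing linearly in the radius, almost up to the plug-in scale.

Below, $\log^*N$ is the number of logarithms needed to bring $N$ down to at most $1$.

**Theorem (Main theorem).** *Fix $p>1$ and $d>2p$.*

(i) *For every $\beta>0$ and all sufficiently large $N$,*
$$\mathfrak M_N(r)\asymp_{d,p,\beta}r\qquad\text{uniformly for }\ 0<r\le N^{-1/d}e^{-(\log\log N)^\beta}.$$
*The minimax squared risk on the same classes has order $r^2$.*

(ii) *There are $c,C>0$, depending only on $(d,p)$, such that for all sufficiently large $N$,*
$$\frac{N^{-1/d}}{(\log\log\log N)^{C}}\le\mathfrak M_N\le N^{-1/d}e^{-c\log^*N}.$$

Part (i) widens the neighborhood of [1] by a factor $(\log N)^{1/d-o(1)}$. By part (ii), the law $\mathfrak M_N(r)\asymp r$ fails at $r=N^{-1/d}$.

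The lower bounds hide information in the common part of $P$ and $Q$. Since $p>1$, a chain of common atoms carries mass cheaply and an empty gap obstructs it. We use this to embed networks whose shortest paths depend on secret-shared bits. The difficulty is to hide the bits while keeping the *total* transport cost comparable to their effect on it, because a large total cost suppresses that effect when the $p$-th root is taken.

The upper bound works through a sequence of spatial scales. A random-walk argument shows that the uncertainty about the transport cost can be reduced by a fixed factor at each scale.

Several ingredients come from other settings. Paths with power-weighted steps are those of Howard and Newman [6]. Our priors iterate Shamir's scheme [16] and are boundedly indistinguishable in the sense of [3]. We use the Chebyshev approximation of OR [14] and the passage from low degree to low rank [4]. The use of a large box of translates is modeled on the linearization of Lipschitz maps by averaging [11]. The entropy increment argument is that of [9, 2], and our Poisson weights are related to those of [15].

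**Structure of the paper**

1. Section 2 states the external inputs.
2. Section 3 realizes networks as Euclidean transport problems.
3. Section 4 constructs the main network.
4. Section 5 proves part (i) and the lower bound in part (ii).
5. Sections 6–8 prove the upper bound.
6. Section 9 lists what is left open.

## 2 Conventions and external inputs

Throughout, $p>1$ and $d>2p$, so $d\ge3$. Constants $c,C$ depend only on $(d,p)$, and $\mathbf 1=(1,\dots,1)$.

For finite measures of equal mass, $T_p(\alpha,\beta)$ is the optimal cost for $|x-y|^p$. It is subadditive in the pair $(\alpha,\beta)$. A *potential* on a set is a function satisfying $|f(x)-f(y)|\le|x-y|^p$ there. A potential on the union of the supports gives $T_p(\alpha,\beta)\ge\int f\,d(\beta-\alpha)$.

**Theorem 2.1 (Known bounds).**

(i) *(Fournier–Guillin [5].) Let $\mathcal D_j$ be the dyadic partition of side $2^{-j}$. For $\alpha,\beta\in\mathcal P_d$,*
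$$W_p^p(\alpha,\beta)\le C\sum_{j\ge1}2^{-jp}\sum_{\Delta\in\mathcal D_j}|\alpha(\Delta)-\beta(\Delta)|.\tag{2.1}$$

(ii) *(Kato–Wang [10, Theorem 3.1]; see [7, 12] for $p\le2$.) For large $N$, $0<\delta\le3/4$ and $W_p(P,Q)\ge\delta$, the empirical measures satisfy*
$$\mathbb E|W_p(P_N,Q_N)-W_p(P,Q)|\le C\delta^{1-(p\wedge2)}N^{-(p\wedge2)/d}.\tag{2.2}$$

Let $\alpha_n$ be the empirical measure of $n$ independent points, not necessarily identically distributed. For the pair $(\alpha_n,\mathbb E\alpha_n)$, the inner sum in (2.1) has mean at most $2\wedge(2^{jd}/n)^{1/2}$. Hence
$$\mathbb EW_p^p(\alpha_n,\mathbb E\alpha_n)\le Cn^{-p/d}.\tag{2.3}$$

## 3 Switches, circuits, and their Euclidean realization

### 3.1 Definitions

A switch carries mass $I$ across a cube. The cost per unit mass is about $U$ in state $0$, and at least $U+V$ in state $1$.

**Definition 3.1 (Switch).** A *switch* with parameters $(R,I,U,V,E,w,\tau)$ is a pair of random measures $\mu^0,\mu^1$ on $[0,R]^d$. Each takes finitely many values, all finitely supported and of total mass $w$. We require the following.

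(a) Every value of $\mu^b$ satisfies
$$T_p(\mu^b+I\delta_0,\ \mu^b+I\delta_{R\mathbf 1})\le I\big(U+b(U\vee V)+E\big).$$

(b) For every value of $\mu^b$ there is a potential on $\operatorname{supp}\mu^b\cup(-\infty,0]^d\cup[R,\infty)^d$ with values in $[0,U+bV]$. It equals $0$ on the first orthant and $U+bV$ on the second.

(c) The laws $\mathcal L_b$ of a Poisson process with random intensity $\mu^b$ satisfy $\mathrm{TV}(\mathcal L_0,\mathcal L_1)\le\tau$.

For $R\ge1$ and $0<K\le R^p$, a *resistor* of length $K$ is the following set of at most $CR$ points on the diagonal of $[0,R]^d$. It contains the origin, then has a gap of length $K^{1/p}$, and then continues to $R\mathbf 1$ with spacing at most $1$.

If each point has mass at least $I$, then mass $I$ can be relayed from corner to corner at cost at most $I(K+CR)$. The function equal to $0$ on the lower orthant, and to $K$ on the remaining points and the upper orthant, is a potential.

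**Definition 3.2 (Circuit).** Fix $U,V>0$. A *circuit* is a loopless multigraph with $G\ge2$ edges, no isolated vertices, a source and a sink. Each edge is either *fixed*, with a prescribed positive length, or *hidden*, with a state $z\in\{0,1\}$ and length $U+zV$. The circuit comes with two laws $\rho_0,\rho_1$ for the vector of states. The *nominal length* of a path counts each hidden edge as $U$.

The circuit has *output* $(F,U',V')$ if all fixed lengths are at most $U'$ and, almost surely under $\rho_b$:

(i) the distance from source to sink is at least $U'+bV'$;

(ii) there are $F$ simple source–sink paths of nominal length $U'$, no two sharing a hidden edge, each containing at most $b(U'\vee V')/(U\vee V)$ edges in state $1$.

It has *order* $D$ if every set of fewer than $D$ states has the same joint law under $\rho_0$ and $\rho_1$.

When $V\le U$ and $b=1$, the last restriction in (ii) is automatic.

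### 3.2 Assembly

**Proposition 3.3 (Euclidean assembly).** *Take a switch with $R\ge1$ and a circuit for its parameters $U,V$. Put $k=\lceil G^{1/d}\rceil$ and $g=(U'+V')^{1/p}$, and assume $3Gg\le R$. Then there is a switch with parameters $U',V'$ and*
$$kR\le R'\le kR+CG^2g,\qquad I'=FI,\qquad \tau'=G\tau,$$
$$E'=\frac{U'}UE+CG^2R,\qquad w'\le Gw+CG^2RI'.$$
*If the circuit has order $D$ and $4G\tau\le1$, one may take $\tau'=(2G\tau)^D$.*

*Proof.* **Layout.** Number the vertices $0,\dots,\nu-1$, with the source first and the sink last. Then $\nu\le2G$. Put
$$\Lambda=R+(\nu+1)g\le2R,\qquad R'=k\Lambda+(\nu-1)g.$$
Give each edge its own *cell* $\Lambda z+[\nu g,\Lambda-g]^d$, with $z\in\{0,\dots,k-1\}^d$. Each cell has side $R$.

The *skeleton* of a vertex $v$ is the union of the edges of the grid $vg\mathbf 1+\Lambda\{0,\dots,k\}^d$. Suppose the edge $uv$ occupies cell $z$. Join the lower corner of the cell to $\Lambda z+ug\mathbf 1$ by decreasing one coordinate at a time. Join the upper corner to $\Lambda(z+\mathbf 1)+vg\mathbf 1$ by increasing one coordinate at a time. These paths are the lower and upper *leads* of the cell. The *net* of $v$ is its skeleton together with the leads attached to it, and it is connected.

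We need three separation facts.

First, distinct nets are at distance at least $g$. Modulo $\Lambda$, at least $d-1$ coordinates of a point belong to

- $\{vg\}$, if it lies on the skeleton of $v$;
- $\{vg,\nu g\}$, if it lies on a lower lead to $v$;
- $\{vg,\Lambda-g\}$, if it lies on an upper lead to $v$.

Distinct residues in this list are at least $g$ apart. Since $2(d-1)>d$, this settles every case except two lower leads or two upper leads. Those lie in distinct $\Lambda\mathbb Z^d$-translates of $[0,\nu g]^d$, or of $[-g,(\nu-1)g]^d$, and so are also $g$ apart.

Second, a cell is at distance at least $g$ from every other cell, every skeleton, and every lead other than its own two. Indeed, points closer than $g$ to cell $z$ lie in the open cube $\Lambda z+((\nu-1)g,\Lambda)^d$, which meets none of these sets.

Third, all cells and all nets except that of the source lie in $[g,\infty)^d$. All cells and all nets except that of the sink lie in $(-\infty,R'-g]^d$. The source net contains $0$ and the sink net contains $R'\mathbf 1$.

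**Measures.** Draw the states from $\rho_b$. In the cell of each hidden edge, put an independent copy of the given switch in the state of that edge. In the cell of each fixed edge, put a resistor of the prescribed length. Discretize every segment of every net with spacing at most $1$, keeping its endpoints. Give mass $I'$ to each net point and each resistor point. There are at most $CG^2R$ such points, which gives the bound on $w'$.

**Property (a).** Relay mass $I$ along each of the $F$ paths. Each hidden edge is used at most once, and each relay point at most $F$ times. Leave the unused mass in place. By subadditivity, the cost per unit of transported mass is at most
$$U'+b(U'\vee V')+(U'/U)E+CG^2R.$$

**Property (b).** Let $\varphi(v)$ be the distance from the source to $v$, truncated at $U'+bV'$. Use the constant $\varphi(v)$ on the net of $v$, and the required constants on the two outer orthants. In the cell of an edge $uv$ with length $K$ and potential $f$, use
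$$\varphi(u)+\frac{\varphi(v)-\varphi(u)}K\,f.$$
Since $|\varphi(v)-\varphi(u)|\le K$, this is a potential on the cell's support together with its two leads, which lie in its two orthants. Every remaining pair of points has equal values or is at distance at least $g$. All values differ by at most $g^p$, so (b) holds.

**Property (c).** Given the states, the new process is a superposition of independent processes with laws $\mathcal L_0+z_e(\mathcal L_1-\mathcal L_0)$ and one fixed process. This gives $\tau'=G\tau$. For a circuit of order $D$, expand the product of these laws and average over the states. Terms of degree less than $D$ cancel between $\rho_0$ and $\rho_1$. The total variation distance is therefore at most
$$\tfrac12\sum_{j\ge D}\binom Gj(2\tau)^j\le(2G\tau)^D.\qquad\square$$

## 4 A circuit of high order with bounded loss

We now perform $\ell$ levels of secret sharing inside one circuit, at a loss that does not depend on $\ell$.

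### 4.1 Labelings and a bounded low-rank kernel

Let $\ell$ be large, and let $q\in[\ell^2,2\ell^2)$ be a power of two. Consider the tree of words over $\mathbb F_q$ of length at most $\ell+1$, and write $u\preceq v$ if $u$ is a prefix of $v$. Fix a nonzero $\mathbb F_2$-linear map $\lambda:\mathbb F_q\to\mathbb F_2$. For $b\in\{0,1\}$, a *$b$-labeling* is given by
$$\omega(\varnothing)=b,\qquad \omega(vi)=a_v+i\,\omega(v)\quad(|v|<\ell),\qquad \omega(vi)=\lambda(i\,\omega(v))\quad(|v|=\ell).$$
In a random $b$-labeling, the $a_v\in\mathbb F_q$ are independent and uniform.

**Lemma 4.1 (Secrecy).** *The joint law of fewer than $2^\ell$ leaf labels does not depend on $b$.*

*Proof.* We show by induction that fewer than $2^j$ leaf labels below a node $v$ of depth $\ell-j$ have a conditional law that does not depend on $\omega(v)$. The case $j=0$ is empty. At most one child of $v$ has $2^{j-1}$ or more of these leaves below it. That child's label is uniform whatever $\omega(v)$ is. The labels of the other children are irrelevant by induction. □

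For a $0$-labeling $\omega$ and a $1$-labeling $\omega'$, put $e(v)=\mathbb 1\{\omega(v)=\omega'(v)\}$.

**Lemma 4.2 (Bounded low-rank kernel).** *There are an integer $m$ with $q\le m\le\exp(C\sqrt\ell\log^2\ell)$, and vectors $z_{vi}(\omega)\in\mathbb Z^m$ and $\xi_v(\omega')\in\mathbb R^m$ for $|v|\le\ell$, such that*
$$\|z_{vi}\|_\infty\le m,\qquad\|\xi_v\|_1\le m,\qquad\sum_iz_{vi}=0,$$
*and, for all $\omega,\omega'$ and every leaf $x$,*
$$-\frac12\le\sum_{vi\preceq x}\langle\xi_v(\omega'),z_{vi}(\omega)\rangle-(2e(x)-1)\le\frac32.\tag{4.1}$$

*Proof.* Let $k=\lceil2\sqrt\ell\log\ell\rceil$, let $\mathsf T_k$ be the Chebyshev polynomial, and set
$$\varphi(t)=1-\mathsf T_k\Big(\frac{\ell+1-2t}{\ell-1}\Big)\Big/\mathsf T_k\Big(\frac{\ell+1}{\ell-1}\Big).$$
The denominator is at least $\frac12e^{2k/\sqrt\ell}$. Thus $\varphi(0)=0$ and $|\varphi-1|\le\ell^{-2}$ on $[1,\ell]$. The coefficients of $\varphi$ are bounded by $C^k$.

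Put $n(v)=\sum_{u\preceq v}e(u)$ and $\bar e_v=q^{-1}\sum_ie(vi)$. Define
$$h_v=\varphi(n(v)+1)-\varphi(n(v))\quad(|v|<\ell),\qquad h_v=2\quad(|v|=\ell).$$
Since $e(u)=\sum_a\mathbb 1\{\omega(u)=a\}\mathbb 1\{\omega'(u)=a\}$, we can expand
$$h_v=\sum_\alpha c_\alpha\chi_\alpha(\omega)\chi_\alpha(\omega').$$
There are at most $(k+1)(\ell q)^k$ terms, each $\chi_\alpha$ is a product of indicators, and $|c_\alpha|\le C^k$. Index coordinates by $(\alpha,j,a)$ with $j,a\in\mathbb F_q$, and set
$$z_{vi}=(q\mathbb 1\{j=i\}-1)\,\chi_\alpha(\omega)\mathbb 1\{\omega(vj)=a\},\qquad \xi_v=\frac{c_\alpha}q\chi_\alpha(\omega')\mathbb 1\{\omega'(vj)=a\}.$$
After padding with zeros, the size and zero-sum conditions hold, and
$$\langle\xi_v,z_{vi}\rangle=(e(vi)-\bar e_v)h_v.$$

For $|v|<\ell$ we have $|\bar e_vh_v|\le2\ell^{-2}$. Indeed, if $n(v)\ge1$ then $|h_v|\le2\ell^{-2}$. If $n(v)=0$, the children's labels lie on two lines with different slopes, so $\bar e_v\le1/q$.

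Let $u$ be the parent of $x$. The terms $e(vi)h_v$ with $vi\preceq u$ telescope to $\varphi(n(u))$. Also $\bar e_u=(1+e(u))/2$. Hence the middle expression in (4.1) equals
$$\mathbb 1\{n(u)\ge1\}-e(u)+O(1/\ell).$$
The difference of indicators is $0$ or $1$, which proves (4.1). □

### 4.2 The circuit

**Proposition 4.3 (High-order circuit).** *For large $\ell$ and $0<V\le U$, there is a circuit of order $2^\ell$ with*
$$\log\log G\le C\sqrt\ell\log^2\ell,\qquad F\le G,\qquad U\le U'\le GU,$$
$$FU'\ge\frac{GU}6,\qquad\frac{V'}{U'}=\frac V{18U}.$$

*Proof.* For $0\le j\le\ell$, set
$$t=16m^3(\ell+1)^2,\qquad n_j=(tq)^{\ell+1-j},\qquad n=n_0,\qquad M_j=2m^2(\ell+1)n_j/t.$$
Let $\mathcal A$ be the set of $a=(a_0,\dots,a_\ell)$ with $a_j\in\mathbb Z^m$ and $\|a_j\|_\infty\le M_j$.

A *run* at a leaf is a single stage. A run at an internal node consists of an opening stage, $t$ rounds, and a closing stage. Each round performs one run at each child, in a fixed order. A run at depth $j$ thus contains $n_j$ leaf stages.

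Take the sequence of stages in the run at the root. Each stage joins one copy of $\mathcal A$ to the next, as follows.

- An opening or closing stage at depth $j$ joins $a$ to $a$ by a fixed edge of length $mM_jU$.
- A stage at a leaf $x$ has intermediate vertices $(a,y)$ with $y\in\{0,1\}$. Join $a$ to $(a,y)$ by $|\mathcal A|$ parallel hidden edges. Join $(a,y)$ by one fixed edge of length $U$ to each point of $\mathcal A$ of the form $a+Z_x(\omega)$, where $\omega$ is a $0$-labeling with $\omega(x)=y$ and $Z_x(\omega)=(z_{vi}(\omega))_{vi\preceq x}$.

Merge the first copy of $\mathcal A$ into the source and the last into the sink. Under $\rho_b$, draw a random $b$-labeling. A hidden edge into $(a,y)$ at the leaf $x$ has state $0$ exactly when $y$ is the label of $x$. By Lemma 4.1 the order is $2^\ell$.

The sum of $mM_j$ over all opening and closing stages is $\sum_j2(n/n_j)mM_j=n/4$. So every forward source–sink path has nominal length $U'=9nU/4$. Moreover $2n|\mathcal A|^2\le G\le5n|\mathcal A|^2$, which gives $\log\log G\le C\log m$.

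**Paths.** Fix a $0$-labeling $\omega$, taking the drawn one if $b=0$. At each stage at a leaf $x$, choose $y=\omega(x)$ and move by $Z_x(\omega)$. Since $\sum_iz_{vi}=0$, the component $a_j$ returns to its initial value after each round at depth $j$. It never moves by more than $mn_j/t$ in supremum norm. So the path stays in $\mathcal A$ for a fraction at least
$$\Big(1-\frac1{2m(\ell+1)}\Big)^{m(\ell+1)}\ge\frac12$$
of the starting points. These paths are distinct translates of each other. Using all the parallel edges gives $F=|\mathcal A|\lceil|\mathcal A|/2\rceil$ paths as in Definition 3.2(ii), and $FU'\ge GU/6$.

**Distances.** The graph is layered, so the distance is always at least $U'$. Suppose the drawn labeling is a $1$-labeling $\omega'$. At a vertex $a$ between two stages, define
$$\psi=\frac14\#\{\text{past leaf stages}\}-\frac12\sum_{\text{past openings and closings}}mM_j-\frac12\sum_{v\text{ with an open run}}\langle\xi_v(\omega'),a_{|v|}\rangle.$$
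At an intermediate vertex $(a,y)$, add $\mathbb 1\{y\ne\omega'(x)\}$ to the value at $a$.

Along a hidden edge, $\psi$ increases by the state. Along an opening or closing edge, its increment lies in $[-mM_j,0]$. Along a fixed edge of a leaf stage, the increment is
$$\frac14-\frac12\sum_{vi\preceq x}\langle\xi_v(\omega'),z_{vi}(\omega)\rangle-(1-e(x)),$$
which lies in $[-1,0]$ by (4.1).

Since $V\le U$, the nominal distance from the source plus $V\psi$ changes along each edge by at most the length of that edge. We have $\psi=0$ at the source and $\psi=n/8$ at the sink. So the distance is at least $U'+V'$ with $V'=nV/8$. □

## 5 The exact local law and the unrestricted lower bound

### 5.1 Iterating the assembly

**Proposition 5.1 (A well-hidden switch).** *There is a constant $C_1$ with the following property. Let $y\ge C_1$, let $1\le L\le y^2/C_1$ be an integer, and put $y_j=y^{(3/2)^j}$. Then there is a switch with*
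$$V=18^{-L}U,\qquad E\le V/2,\qquad IU\ge e^{-C_1y^2}\max\{R^d,w+I\},$$
$$\tau\le\exp(-e^{y_L}),\qquad\log R\le2e^{y_{L-1}/4},\qquad U+V\le R^p,\qquad R^{-2}\le w+I\le R^C.$$

*Proof.* Fix an integer $n_*\ge1$ with $\alpha:=1+1/n_*<p$, and put $\kappa=2^{n_*}$. Let $R_0=e^{y^2}$ and $m=\lceil e^y\rceil$. Start with
$$R=R_0,\qquad I=R_0^{-2},\qquad U=R_0^\alpha/m,\qquad V=R_0^\alpha.$$
Let $\mu^b$ be a resistor of length $U+bV$ with mass $I$ per point. Add mass at the origin to equalize the two totals. This is a switch with $E\le CR_0$ and $w,\tau\le C/R_0$.

Besides Proposition 4.3, we use two elementary circuits.

The *parity circuit* has vertices $(j,s)$ with $0\le j\le m$ and $s\in\mathbb F_2$, source $(0,0)$ and sink $(m,0)$. A hidden edge joins $(j-1,s)$ to $(j,s')$ and has state $s+s'+u_j$. Under $\rho_b$, the vector $u\in\mathbb F_2^m$ is uniform subject to $\sum u_j=b$. Edges in state $0$ preserve $s+u_1+\dots+u_j$, so reaching the sink takes $b$ edges in state $1$. For the initial $U,V$, this circuit has $G=4m$, order $m$ and output $(1,mU,V)$. Note that $mU=V$.

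The *bundle* consists of $\kappa^{d-1}/2$ parallel paths of $2\kappa$ hidden edges each, all in state $b$. When $V\le U$, it has $G=\kappa^d$ and output $(\kappa^{d-1}/2,\kappa^\alpha U,\kappa^\alpha V)$. In particular $FU'=GU$.

Apply Proposition 3.3 first with the parity circuit. Then perform the following phase for $j=0,\dots,L-1$:

1. apply bundles until $\log R\ge e^{y_j/4}$;
2. apply Proposition 4.3 with $\ell=\lceil2y_{j+1}\rceil$.

Call the $L+1$ steps other than bundles *special*.

**The steps are legitimate.** In phase $j$ the special circuit has $\log\log G\le Cy_j^{3/4}\log^2y_j\le y_j/8$. So every step satisfies
$$\log G\le2\sqrt{\log R},\qquad U\le U'\le GU,\qquad V'\le U'.$$
We claim that throughout the construction
$$|\log U-\alpha\log R|\le C\sqrt{\log R}.\tag{5.1}$$
This holds initially. Since $1<\alpha<p$ and $y$ is large, (5.1) implies
$$CG^2g/R\le R^{-c},\qquad CG^2R/U'\le R^{-c},$$
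so Proposition 3.3 applies. A bundle changes $\log U-\alpha\log R$ by $O(R^{-c})$. These errors sum to $O(R_0^{-c})$, because $R$ at least doubles at each step. A special step changes it by $O(\sqrt{\log R})$, and the values of $\sqrt{\log R}$ at special steps grow at least geometrically. This proves (5.1) by induction, and with it $U+V\le R^p$. At the end of phase $j$ we have $\log R\le2e^{y_j/4}$.

**Secrecy.** The parity step gives $\tau\le(Cm/R_0)^m\le\exp(-e^{y_0})$. Suppose $\tau\le\exp(-e^{y_j})$ at the start of phase $j$. The bundles multiply $\tau$ by at most $R^d$, so $2G\tau\le1/e$ at the special step. After that step, $\tau\le\exp(-2^\ell)\le\exp(-e^{y_{j+1}})$.

**The other parameters.** The final ratio $V/U$ is $18^{-L}$. The ratio $E/U$ starts below $R_0^{-c}$ and increases by at most $R^{-c}$ per step. So it ends below $CR_0^{-c}\le18^{-L}/2$, if $C_1$ is large.

Next,
$$\frac{w'}{I'U'}\le\frac{GU}{FU'}\cdot\frac w{IU}+R^{-c},$$
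so that $w/(IU)\le C6^L$ at the end. The ratio $IU/R^d$ starts above $R_0^{-d-2}$. A special step multiplies it by at least $c$, since $k^d\le2^dG$. A bundle multiplies it by at least $1-CR^{-c}$. As $U\ge1$, this proves the lower bound on $IU$.

Finally, $1\le F\le G\le(R'/R)^d$ at each step, so $R_0^{-2}\le I\le R^d$. The bounds on $w+I$ follow. □

### 5.2 The lower bounds

**Theorem 5.2 (Lower bound at every radius).** *Let $y,L$ be as in Proposition 5.1, let $N$ be large, and assume $y_{L-1}\le2\log\log N\le y_L$. Then for every $r>0$,*
$$\mathfrak M_N(r)\ge c\,18^{-L}\min\{r,\ e^{-C_1y^2}N^{-1/d}\}.$$

*Proof.* The switch has $\log R\le2\sqrt{\log N}$ and $\tau\le e^{-\log^2N}$. In particular $w+I\le N$. Let $k$ be the least integer with $Z:=k^d(w+I)\ge4N$. Then $Z\asymp N$ and $k^d\le CNR^2$.

Place independent copies of $\mu^b$ in the cubes $2Rz+[0,R]^d$, for $z\in\{0,\dots,k-1\}^d$, and call their sum $\mu$. Let $ZP$ be $\mu$ plus mass $I$ at each lower corner. Let $ZQ$ be $\mu$ plus mass $I$ at each upper corner. Define
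$$\varrho^p=\frac{3IU}{(w+I)(2kR)^p},\qquad\bar\varrho=\varrho\wedge r,$$
and dilate space by $\bar\varrho/(2kR\varrho)$. This gives two priors on $\mathcal P_d^2$, indexed by $b$.

Before dilation the cubes are at distance at least $R$, and $U+V\le R^p$. So their potentials combine into one potential. Definition 3.1 now gives
$$W_p^p\le\bar\varrho^{\,p}\,\frac{U+V/2}{3U}\quad(b=0),\qquad\bar\varrho^{\,p}\,\frac{U+V}{3U}\le W_p^p\le\bar\varrho^{\,p}\quad(b=1).$$
Both priors are supported on $\{W_p\le r\}$, and their values of $W_p$ are separated by $c18^{-L}\bar\varrho$. Since $k^d\asymp N/(w+I)$,
$$\varrho^p\ge cN^{-p/d}\frac{IU}{(w+I)^{1-p/d}(R^d)^{p/d}}\ge ce^{-C_1y^2}N^{-p/d}.$$

Split a Poisson process of intensity $\mu$ by fair coins, and add independent Poisson points at the corners. This produces independent Poisson samples from $P$ and $Q$, each of mean size $Z/2\ge2N$. Both contain $N$ points with probability $1-o(1)$. Hence the laws of the data under the two priors are at total variation distance at most $k^d\tau+o(1)=o(1)$. Thresholding any estimator between the two ranges of values gives a test between the priors, and the bound follows. □

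**Corollary 5.3 (Exact local law).** *Part (i) of the main theorem holds.*

*Proof.* We may assume $\beta\le1$. Take $y=(\log\log N)^{\beta/3}$, and let $L$ be the least integer with $y_L\ge2\log\log N$. Then $L=O_\beta(1)$, and $C_1y^2\le(\log\log N)^\beta$ for large $N$. Theorem 5.2 gives $\mathfrak M_N(r)\gtrsim_\beta r$, and Jensen's inequality gives the squared bound. The estimator $0$ attains both orders. □

**Corollary 5.4 (Unrestricted lower bound).** *For large $N$, $\mathfrak M_N\ge N^{-1/d}(\log\log\log N)^{-C}$.*

*Proof.* Put $u=\log\log\log\log N$ and $y^2=3C_1u$. For large $N$, the least $L$ with $y_L\ge2\log\log N$ is at most $3u$. Theorem 5.2 gives $\mathfrak M_N\ge e^{-Cu}N^{-1/d}$. □

## 6 An exchange lemma for short matchings

We turn to the upper bound. The next lemma starts from an average of matchings. It shows that local changes can give any one of them a weight that is bounded below on average, however many matchings there are.

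Let $X,Y$ be disjoint sets of size $m$. Each element $a$ belongs to a *block* $B(a)\in\mathbb Z^d$, and the blocks are grouped into *superblocks*. Let $\mu$ be a probability of full support on a finite set $\Omega$, and let $\sigma_\omega:X\to Y$ be a bijection for each $\omega\in\Omega$.

For $f:X\to\mathbb R$, write $[f,\omega]$ for the measure on $X\times Y$ with mass $f(x)$ at $(x,\sigma_\omega x)$. Write $\operatorname{dev}f$ for the $\ell_1$ distance from $f$ to the functions that are constant on blocks. Put $\bar\pi=\sum_\omega\mu(\omega)[1,\omega]$.

**Lemma 6.1 (Exchange).** *Let $T_0\ge2$. Assume that $\sum_x|B(\sigma_\omega x)-B(x)|\le T_0m$ for every $\omega$. Assume also that, for at least $7m/8$ elements $x\in X$, all blocks within distance $128T_0^3$ of $B(x)$ lie in one superblock. Then there are functions $a_\omega:X\to[0,1]$ and $b_{\omega\omega'}:X\to[0,2]$ such that, with*
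$$\pi_\omega=[a_\omega,\omega]+\sum_{\omega'}\mu(\omega')[b_{\omega\omega'},\omega'],$$
*the following hold for a constant $c_*=c_*(d)\in(0,1)$.*

(i) *$a_{\omega'}+\sum_\omega\mu(\omega)b_{\omega\omega'}=1$, and $\sum_\omega\mu(\omega)\sum_xa_\omega(x)\ge c_*m$.*

(ii) *$\pi_\omega=\bar\pi$ on pairs that join different superblocks. The $Y$-marginal of $\pi_\omega$ is $1$, and its $X$-marginal has average $1$ on each block.*

(iii) *$\operatorname{dev}a_\omega+\sum_{\omega'}\mu(\omega')\operatorname{dev}b_{\omega\omega'}\le m/\sqrt{T_0}$.*

*Proof.* **A random walk.** Start in the block $B_0$ of a uniform element of $X$. Segment $s=1,2,\dots$ of the walk has $2^s$ steps and an independent *type* $\theta_s=(\omega^+,\omega^-)\sim\mu\otimes\mu$. At step $t$, choose $x_t^+$ uniformly among the elements of $X$ in the current block. Then move through $\sigma_{\omega^+}x_t^+$ to
$$x_t^-=\sigma_{\omega^-}^{-1}\sigma_{\omega^+}x_t^+.$$
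Given all the types, each $x_t^\pm$ is uniform on $X$.

Let $B_s$ be the block after segment $s$, and let $h_s=H(B_s\mid B_0)$ be its conditional entropy. Put $S=\lceil\log_2T_0\rceil$. The first $2S$ segments have at most $8T_0^2$ steps, so the mean distance traveled in them is at most $16T_0^3$. A $\mathbb Z^d$-valued variable with mean norm $u$ has entropy at most $C_d+d\log(1+u)$. Thus $h_{2S}\le C_dS$, and some $s\in(S,2S]$ has $h_s-h_{s-1}\le C_d$.

Stop the walk after this segment. It has $T\ge T_0$ steps, at least half of them in the last segment. Let $Z=(B_0,B_s)$, and let $\xi$ be the first component of $\theta_s$. Stationarity and data processing give
$$H(B_s\mid B_0,\theta_s)=H(B_s)-I(B_0;B_s\mid\theta_s)\ge H(B_{s-1})-I(B_0;B_{s-1})=h_{s-1}.$$
Therefore the mutual information satisfies $I(\xi;Z)\le h_s-h_{s-1}\le C_d$.

Let $\rho(\omega,z)=\mathbb P(\xi=\omega\mid Z=z)/\mu(\omega)$. Then $\mathbb E\log\rho(\xi,Z)\le C_d$ and $\mathbb E\rho(\xi,Z)^{-1}\le1$. So there is $M=M(d)\ge1$ with $\mathbb P(\rho(\xi,Z)>M)\le1/4$. Let $\mathcal G$ be the event that $\rho(\xi,Z)\le M$ and all visited elements lie in one superblock. By Markov's inequality, $\mathbb P(\mathcal G)\ge1/2$.

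**Exchanging walks with equal endpoints.** Define
$$g(z)=\mathbb P(\mathcal G\mid Z=z),\qquad g_\omega(z)=\frac{\mathbb P(\mathcal G,\ \xi=\omega\mid Z=z)}{\mu(\omega)}\le M,$$
$$u_\omega=\mathbb 1_{\mathcal G}\Big(\frac{g(Z)\mathbb 1\{\xi=\omega\}}{\mu(\omega)}-g_\omega(Z)\Big).$$
Then
$$\mathbb E[u_\omega\mid Z]=0,\qquad\sum_\omega\mu(\omega)u_\omega=0.\tag{6.1}$$
Let $e_t^\pm=(\omega^\pm,x_t^\pm)$, using the type in force at step $t$. On $\Omega\times X$, define
$$\nu_\omega(\omega',x)=\mu(\omega')+\frac m{4MT}\,\mathbb E\Big[u_\omega\sum_t\big(\mathbb 1\{e_t^+=(\omega',x)\}-\mathbb 1\{e_t^-=(\omega',x)\}\big)\Big].$$
The first term of $u_\omega$, paired with the $e_t^+$ of the last segment, contributes $a_\omega(x)\mathbb 1\{\omega'=\omega\}$, where
$$a_\omega(x)=\frac1{4MT}\sum_{t\text{ in the last segment}}\mathbb E[\mathbb 1_{\mathcal G}\,g(Z)\mid\xi=\omega,\ x_t^+=x].$$
Write the rest of $\nu_\omega$ as $\mu(\omega')b_{\omega\omega'}(x)$.

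Each $e_t^\pm$ has law $\mu\otimes\mathrm{Unif}(X)$. This remains true given $\xi$, except for the $e_t^+$ of the last segment. So $4MT(b_{\omega\omega'}(x)-1)$ is a signed sum of at most $4T$ terms of the forms
$$\mathbb E[\mathbb 1_{\mathcal G}\,g(Z)\mid\xi=\omega,\ e_t^\pm=(\omega',x)],\qquad\mathbb E[\mathbb 1_{\mathcal G}\,g_\omega(Z)\mid e_t^\pm=(\omega',x)].$$
Each lies in $[0,M]$, so $0\le b_{\omega\omega'}\le2$.

**Proof of (i) and (ii).** The identity in (i) follows from the second part of (6.1). Also
$$\sum_\omega\mu(\omega)\sum_xa_\omega(x)\ge\frac m{8M}\mathbb E\big[g(Z)^2\big]\ge\frac m{32M}.$$
Identify $(\omega',x)$ with the pair $(x,\sigma_{\omega'}x)$. The signed measure $\sum_t(\delta_{e_t^+}-\delta_{e_t^-})$ has zero $Y$-marginal. Its $X$-marginal, summed within blocks, is $\delta_{B_0}-\delta_{B_s}$, which is a function of $Z$. On $\mathcal G$ it is supported in one superblock. So (ii) follows from the first part of (6.1).

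**Proof of (iii).** Condition on all the types, and let $w\in[0,M]$ be any function of the walk. Let $w_t$ be its conditional expectation given $B_0$ and the first $t$ steps. Given its block, $x_t^+$ is independent of the past. So $\mathbb E[w_{t-1}\mid x_t^+=x]$ is constant on blocks. By orthogonality of martingale differences,
$$\sum_t\operatorname{dev}\mathbb E[w\mid x_t^+=\cdot\,]\le m\sum_t\|w_t-w_{t-1}\|_{L_2}\le mM\sqrt T.$$
The reversed walk has the same form, so this also holds for $x_t^-$. Apply both bounds to $w=\mathbb 1_{\mathcal G}g(Z)$ and to $w=\mathbb 1_{\mathcal G}g_\omega(Z)$. Average over the types, conditionally on $\xi=\omega$ in the first case, and use that $\operatorname{dev}$ is a seminorm. The left side of (iii) is then at most $4mM\sqrt T/(4MT)$. □

## 7 Estimating a matching cost with hidden labels

Let $K$ be a large integer, and consider two sets of $n$ *agents*. We assume the following.

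**(H1)** Each agent has a known site $z_a\in\mathbb Z^d\cap[0,n^{1/d}]^d$. Some bijection $\sigma$ between the two sets has *base cost* $\sum_x|z_x-z_{\sigma x}|^p\le Kn$.

**(H2)** Each agent has a label $\omega_a$ in a known finite set. At each site, this set is a singleton for all but at most $K$ agents, which we call *free*. The cost $c^\omega(x,y)$ is a known function of $(\omega_x,\omega_y)$, and it differs from $|z_x-z_y|^p$ by at most $K$.

**(H3)** The true labels $\omega_a^\star$ are independent, with unknown laws $\kappa_a$. For each free agent we observe $K$ random signed measures $\widehat\kappa_{a,j}$, each with mean $\kappa_a$ and total variation norm at most $e^{K^3}$. They are independent of each other and of the labels.

Let $\mathcal T(\omega)$ be the least $c^\omega$-cost of a bijection.

**Proposition 7.1 (Multiscale estimator).** *There is a constant $C_2$ such that, if $K\ge C_2$ and $\log^*n\ge C_2\log K$, some estimator satisfies $|\widehat{\mathcal T}-\mathcal T(\omega^\star)|\le n/K$ with probability at least $1-1/K$.*

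*Proof.* **Scales.** Put $\gamma_j=2K(1-c_*)^j$, and let $L=O(\log K)$ be the least integer with $\gamma_L\le1/(2K)$. Let $R_0$ be the least power of two above $e^K$, and put
$$\delta=R_0^{-1/4},\qquad\delta_j=2K3^j\delta,\qquad R_j'=R_j^{C_4},\qquad R_{j+1}=2^{R_j^{C_5}}.$$
The integers $C_3$ (used below), $C_4$ and $C_5$ are chosen large, in this order. The assumption on $n$ ensures $R_L\le\log n$.

Partition $\mathbb Z^d$ into nested cubes with these side lengths. We call the cubes of side $R$ the *$R$-blocks*. By averaging over a common translation, we can arrange that for each of these sides $R$, at most $CKn/\sqrt R$ agents lie within distance $\sqrt R$ of another $R$-block. Consequently,
$$\text{a bijection of base cost at most }3K^2n\text{ has at most }nR^{-2/5}\text{ pairs joining different }R\text{-blocks.}\tag{7.1}$$

Take a bijection of base cost at most $(3+2(L-j))Kn$, and a union of $R_j$-blocks. The agents in this union whose partners lie in their own $R_j$-block form a *$j$-admissible set* $A$. Let $m(A)$ be its number of pairs. Let $F_A(\omega)$ be the least $c^\omega$-cost of matching $A$ within $R_j$-blocks.

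At most $Cn/R_j$ blocks contain agents, and $A$ omits at most $2nR_j^{-2/5}$ agents of its union. So there are at most $\exp(nR_j^{-1/3})$ sets that are $j$-admissible.

We construct decreasing sets $\Omega_j$ of label vectors, with $\Omega_j$ depending only on the observations of index at most $j$, such that
$$|F_A(\omega)-F_A(\omega')|\le\gamma_jm(A)+\delta_jn\qquad(\omega,\omega'\in\Omega_j,\ A\ j\text{-admissible}).\tag{7.2}$$
By (H2), we may let $\Omega_0$ contain all label vectors. If some $\Omega_j$ is empty, we stop and output $0$.

**Approximation by a sum of local functions.** Assume (7.2), and write $R=R_j$ and $R'=R_j'$. Let $A$ be $(j+1)$-admissible, and put $m=m(A)$. If $m<\delta n$, then (7.2) at level $j+1$ follows from (H2). So assume $m\ge\delta n$.

Let $\mathcal F$ be the convex set of functions $\Phi=\phi_0+\sum_V\phi_V$ with $\Phi\ge F_A$ on $\Omega_j$. Here $\phi_0$ is a constant, $V$ ranges over the occupied $R'$-blocks, $\phi_V$ depends only on the labels in $V$, and $|\phi_V|\le2K^2R'^d$. We claim that some $\Phi_A\in\mathcal F$ satisfies
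$$0\le\Phi_A-F_A\le\gamma_{j+1}m+2\delta_jn+C\delta n\qquad\text{on }\Omega_j.\tag{7.3}$$
By the minimax theorem, it suffices to fix a probability $\mu$ on $\Omega_j$ and find $\Phi\in\mathcal F$ that satisfies the upper bound in $\mu$-mean.

For $\omega\in\operatorname{supp}\mu$, let $\sigma_\omega$ attain $F_A(\omega)$. Extend it outside $A$ by the bijection that defines $A$. By (H2), the extension has base cost at most $(3+2(L-j))Kn$.

Apply Lemma 6.1 to the two sides of $A$, with the $R$-blocks as blocks, the $R'$-blocks as superblocks, and $T_0=R^{C_3}$. The first hypothesis holds because the mean displacement is at most $\sqrt d+3K^2/\delta\le R$. The second holds by the choice of translation, once $C_4$ is large.

Split $\bar\pi$ into the part $\bar\pi^{\rm in}$ inside $R'$-blocks and the remainder $\bar\pi^{\rm out}$. Define $\Phi(\omega)$ as the sum of two terms:

- the least $c^\omega$-cost of a plan inside $R'$-blocks with the marginals of $\bar\pi^{\rm in}$;
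- the constant $\int(|z_x-z_y|^p+K)\,d\bar\pi^{\rm out}$.

By Birkhoff's theorem, $\Phi\ge F_A$. The first term splits over the $R'$-blocks, and changing one label changes it by at most $2K$. After centering the summands, $\Phi\in\mathcal F$.

To bound $\Phi(\omega)$, we modify $\pi_\omega$ in three steps. None of them affects $\bar\pi^{\rm out}$.

1. For each $\omega'$ and each $R$-block $B$, consider the pairs of $\sigma_{\omega'}|_A$ inside $B$. Replace $b_{\omega\omega'}$ on these pairs by its average $\beta_B\in[0,2]$, with $\beta_B=0$ if there are none. By Lemma 6.1(iii), the total change is at most $2m/\sqrt{T_0}$ in $\ell_1$. It concerns only pairs of cost at most $CR^p$.

2. Replace these pairs by the $c^\omega$-optimal matching of the same agents, with the same weight. For each $t\in(0,2)$, the agents concerned in blocks with $\beta_B>t$ form a $j$-admissible set. Integrate (7.2) over $t$. The new $c^\omega$-cost exceeds the $c^{\omega'}$-cost of the replaced pairs by at most $\gamma_j\sum_xb_{\omega\omega'}(x)+2\delta_jn$.

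3. By Lemma 6.1(ii) and (iii), both marginals now have the correct total on each $R$-block, and $\ell_1$ error at most $Cm/\sqrt{T_0}$. Correct them by moving endpoints of at most this much mass within $R$-blocks, using only pairs inside $R'$-blocks. This is possible because the marginals of $\bar\pi^{\rm out}$ are at most $1$. Moving an endpoint of a pair of length $u$ costs at most $CR(R+u)^{p-1}$. The integral of $(R+u)^p$ under the plan is at most $CR^pn$. By Hölder's inequality, the correction costs at most $CR^pnT_0^{-1/(2p)}$.

For large $C_3$, steps 1 and 3 cost at most $\delta n$. On pairs that join different $R$-blocks, we may interchange $c^\omega$, $c^{\omega'}$ and $|z_x-z_y|^p+K$. By (7.1), this costs at most $CKnR^{-2/5}\le\delta n$. Hence
$$\Phi(\omega)\le\int c^\omega\,d[a_\omega,\omega]+\sum_{\omega'}\mu(\omega')\Big(\int c^{\omega'}d[b_{\omega\omega'},\omega']+\gamma_j\sum_xb_{\omega\omega'}(x)\Big)+2\delta_jn+C\delta n.$$
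Average over $\omega\sim\mu$. By Lemma 6.1(i), the cost terms add up to exactly $\int F_A\,d\mu$, and the term in $\gamma_j$ is at most $(1-c_*)\gamma_jm$. This proves (7.3).

**Estimation.** Write $\Phi_A=\phi_0+\sum_V\phi_V$, and put
$$\widehat\Phi_A=\phi_0+\sum_V\int\phi_V\ d\bigotimes_{a\in V\text{ free}}\widehat\kappa_{a,j+1}.$$
Let $\Omega_{j+1}$ consist of those $\omega\in\Omega_j$ with $|\Phi_A(\omega)-\widehat\Phi_A|\le\delta n$ for every $A$ considered above. Then (7.3) gives (7.2) at level $j+1$.

Given the earlier observations, $\widehat\Phi_A-\Phi_A(\omega^\star)$ is a sum of at most $2n$ independent centered variables. Each involves at most $KR'^d$ free agents, so it is bounded by $\exp(R'^{d+1})$. By Hoeffding's inequality, for large $C_5$,
$$\mathbb P\big(|\widehat\Phi_A-\Phi_A(\omega^\star)|>\delta n\big)\le2\exp\big(-\tfrac14\delta^2n\,e^{-2R'^{d+1}}\big)\le\exp\big(-2nR_{j+1}^{-1/3}\big).$$
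A union bound over $A$ and $j$ gives $\mathbb P(\omega^\star\notin\Omega_L)\le Le^{-n/\log n}\le1/K$.

Finally, let $\omega,\omega'\in\Omega_L$. An optimal bijection for $\omega'$ has base cost at most $3Kn$. Reoptimize it for $\omega$ inside the $R_L$-blocks. By (7.1) and (7.2),
$$\mathcal T(\omega)-\mathcal T(\omega')\le\big(\gamma_L+\delta_L+2KR_L^{-2/5}\big)n\le n/K.$$
So we may output $\mathcal T(\omega)$ for any $\omega\in\Omega_L$. □

## 8 The unrestricted upper bound

### 8.1 Reduction to hidden labels

Put $\zeta=N^{-1/d}$. We use the following classical facts about the Laguerre polynomials $\mathsf L_M$ and the Bessel function $\mathsf J_0$ [17]. For $x,u>0$,
$$e^{-u}\sum_{M\ge0}\frac{u^M}{M!}\mathsf L_M(x)=\mathsf J_0(2\sqrt{xu}),\qquad\mathsf L_0=1,\qquad|\mathsf L_M(x)|\le e^{x/2},\qquad\mathsf J_0(x)^2\le1\wedge\frac1x.\tag{8.1}$$

**Proposition 8.1 (Estimation at the plug-in scale).** *Let $\varepsilon>0$ be sufficiently small, and assume $\log^*N\ge C\log(1/\varepsilon)$ for a sufficiently large $C$. From $3N$ observations of each law, one can form an estimator with values in $[0,3\zeta/\varepsilon]$ whose absolute risk is $O(\varepsilon\zeta)$ on $\{W_p\le3\zeta/\varepsilon\}$.*

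*Proof.* Round all observations to a dyadic grid of mesh at most $\varepsilon\zeta$. This changes $W_p$ by $O(\varepsilon\zeta)$, so we may assume that $P,Q$ are supported on that grid.

Let $H$ be a large fixed power of $1/\varepsilon$, and put $k=\lceil(H/\varepsilon)^d\rceil$. Let the integer $K$ be of the order of a much larger fixed power of $1/\varepsilon$. Partition the cube into dyadic cells $\Delta$ of side $h\in[H\zeta,2H\zeta)$, with lower corners $o_\Delta$.

From each sample, extract a first sample of size $N$ and an independent Poisson sample of mean size $N$. This fails with probability at most $2e^{-cN}$. We describe the construction for $P$; the one for $Q$ is the same.

**Agents.** Condition on the first sample. Let $N_\Delta$ be its count in $\Delta$, and let $P_\Delta=P(\cdot\mid\Delta)$. Each first-sample point in $\Delta$ creates $k$ agents at the site $o_\Delta/h$, so $n=kN$. If $N_\Delta>k$, their label is that sample point. Otherwise they are free, and their labels are grid points of $\Delta$.

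In a cell with $1\le N_\Delta\le k$, split the Poisson points at random into $2KkN_\Delta$ groups. The group sizes are independent Poisson variables with mean
$$u_\Delta=\frac{NP(\Delta)}{2KkN_\Delta}.$$
Give two groups to each pair $(a,j)$, where $a$ is a free agent and $1\le j\le K$. If their sizes are $M,M'$, put
$$\vartheta=\mathsf L_M(K^2)\mathsf L_{M'}(K^2),\qquad\widehat\kappa_{a,j}=(1-\vartheta)\delta_Z+\vartheta\delta_{o_\Delta},$$
where $Z$ is a uniformly chosen point of the two groups. If both are empty, then $\vartheta=1$ and $Z$ is not needed. By (8.1), this measure has norm at most $e^{K^3}$, and its mean is the probability
$$\kappa_a=(1-\varrho_\Delta)P_\Delta+\varrho_\Delta\delta_{o_\Delta},\qquad\varrho_\Delta=\mathsf J_0(2K\sqrt{u_\Delta})^2\le1\wedge\frac1{K\sqrt{u_\Delta}}.$$
For the analysis, draw independent labels $\omega_a^\star\sim\kappa_a$. Then (H3) holds. Let $P^\star$ be the empirical measure of all $n$ labels.

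**The labels approximate $P$.** We pass from $P$ to $P^\star$ in four steps, and bound the expected $W_p^p$ in each.

1. Replace $P$ by $\sum_\Delta(N_\Delta/N)P_\Delta$. The inner sums in (2.1) do not grow below the scale $h$. So the bound is $CN^{-1/2}h^{p-d/2}\le C\zeta^pH^{p-d/2}$.
2. In cells with $N_\Delta>k$, replace $P_\Delta$ by its empirical measure. By (2.3) applied given the counts, the bound is $Ch^pk^{-p/d}$.
3. In the other occupied cells, replace $P_\Delta$ by $\kappa_a$. There are at most $N$ cells, so $\mathbb E\sum_\Delta N_\Delta^2/(N^2P(\Delta))\le2$. By Cauchy–Schwarz, the expected mass moved is at most $2\sqrt{k/K}$. The bound is $Ch^p\sqrt{k/K}$.
4. Draw the labels. By (2.3), the bound is $C(kN)^{-p/d}$.

Each bound is $O((\varepsilon\zeta)^p)$. Hence
$$\mathbb E|W_p(P^\star,Q^\star)-W_p(P,Q)|\le C\varepsilon\zeta.$$

**Costs.** Set $c^\omega(x,y)=|\omega_x-\omega_y|^p/h^p$ if $|z_x-z_y|\le H$, and $c^\omega(x,y)=|z_x-z_y|^p$ otherwise. Then (H2) holds, and
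$$h\big(\mathcal T(\omega^\star)/n\big)^{1/p}=\big(1+O(1/H)\big)W_p(P^\star,Q^\star).$$
Condition (H1) holds whenever $W_p(P_N,Q_N)\le h$. By Markov's inequality, this fails with probability at most $C/(\varepsilon H)$, and we then output $0$.

Otherwise apply Proposition 7.1, and output $h(\widehat{\mathcal T}/n)^{1/p}$ truncated to $[0,3\zeta/\varepsilon]$. The risk is at most
$$C\varepsilon\zeta+\frac{C\zeta}{\varepsilon H}+hK^{-1/p}+\frac{C\zeta}\varepsilon\Big(\frac1{\varepsilon H}+\frac1K+e^{-cN}\Big)\le C'\varepsilon\zeta.$$
Averaging over the auxiliary randomness does not increase it. □

### 8.2 Globalization

**Theorem 8.2 (Unrestricted upper bound).** *For large $N$, $\mathfrak M_N\le N^{-1/d}e^{-c\log^*N}$.*

*Proof.* Take $\varepsilon=e^{-c_0\log^*N}$, with $c_0$ small enough for Proposition 8.1. Write $W=W_p(P,Q)$ and $\widetilde W=W_p(P_N,Q_N)$. Output the estimator of Proposition 8.1 if $\widetilde W\le2\zeta/\varepsilon$, and output $\widetilde W$ otherwise. Put $a=(p\wedge2)-1>0$.

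If $W\le\zeta/\varepsilon$, the plug-in is used only when $|\widetilde W-W|>\zeta/\varepsilon$. By (2.3), $\mathbb E|\widetilde W-W|^p\le C\zeta^p$. So the risk is at most $C\varepsilon\zeta+C\varepsilon^{p-1}\zeta$.

If $\zeta/\varepsilon<W\le3\zeta/\varepsilon$, both estimators have risk at most $C\varepsilon^a\zeta$, by Proposition 8.1 and (2.2).

If $W>3\zeta/\varepsilon$, then on the event $\widetilde W\le2\zeta/\varepsilon$ the error is at most $W\le3|\widetilde W-W|$. So (2.2) again bounds the risk by $C\varepsilon^a\zeta$.

Thus $\mathfrak M_{3N}\le CN^{-1/d}e^{-ac_0\log^*N}$. Replace $N$ by $\lfloor N/3\rfloor$ and take $c<ac_0$. □

Corollaries 5.3 and 5.4 and Theorem 8.2 together prove the main theorem.

## 9 What remains open?

**Discussion 9.1 (The remaining window).** For $p>1$ and $d>2p$, the exact law $\mathfrak M_N(r)\asymp r$ holds up to $N^{-1/d}e^{-(\log\log N)^\beta}$ and fails at $N^{-1/d}$. We do not locate the transition inside this window. Likewise, the gain $N^{-1/d}/\mathfrak M_N$ lies between $e^{c\log^*N}$ and $(\log\log\log N)^C$, and we do not determine its order.

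**Discussion 9.2 (Scope of the proofs).** The lower bounds use $p>1$ in the choice of $\alpha\in(1,p)$, and the upper bound uses it in Theorem 8.2. We make no claim for $p=1$ or for unequal sample sizes. The estimator of Section 7 searches exponentially large sets, and its gain is only asymptotic. We do not know whether a polynomial-time estimator achieves it.

## References

[1] *Diagonal exact theory, shrinking matched-template phase diagrams, and finite-template classes for high-dimensional Wasserstein distance estimation.* Manuscript.

[2] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

[3] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[4] H. Buhrman and R. de Wolf. Communication complexity lower bounds by polynomials. *IEEE Conference on Computational Complexity*, 2001.

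[5] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162, 2015.

[6] C. D. Howard and C. M. Newman. Euclidean models of first-passage percolation. *Probability Theory and Related Fields*, 108, 1997.

[7] S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.

[8] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

[9] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11, 1983.

[10] K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

[11] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11, 1964.

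[12] T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34, 2024.

[13] J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28, 2022.

[14] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[15] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113, 2016.

[16] A. Shamir. How to share a secret. *Communications of the ACM*, 22, 1979.

[17] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
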